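# By How Much Can Stale Gradients Win the Race?

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous training lets gradient computations overlap with model updates, at the cost of staleness. Its known speedups are over particular synchronous algorithms. We determine its speedup over the *best* synchronous algorithm when $P$ workers have i.i.d. computation times with a general distribution. First, every asynchronous method, on every problem, can be reproduced exactly by a synchronous method that is slower by a factor $O(\log P/\log\log P)$, and this factor is tight. Second, for ill-conditioned smooth finite sums satisfying the Polyak–Łojasiewicz condition, we find the optimal error-runtime trade-off up to absolute constants. Let $\tau(K)$ be the time needed to collect $K$ fresh gradients, let $\gamma_\ell=\tau(4^\ell)/2^\ell$, and let $\kappa$ be the condition number. The optimal runtime is of order $\kappa\|\gamma\|_2\log(1/\epsilon)$ for asynchronous methods and $\kappa\|\gamma\|_1\log(1/\epsilon)$ for synchronous ones. For gamma-distributed times, stale gradients can thus beat every synchronous method by a factor of order $\sqrt{\log P}$. Finally, synchronous methods that only increase $K$ during training can lose a power of $P$. All lower bounds hold for arbitrary randomized methods.

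## 1 Introduction

Large models are trained by many workers that compute gradients for a parameter server (PS). The time that a worker needs is random, so the PS faces a choice. It can work in rounds, and either wait for late gradients or throw them away. Or it can let computations continue while the model changes, and accept gradients that are stale.

Dutta, Wang and Joshi [1] proposed to judge this choice by error against wallclock time, with i.i.d. computation times. They showed that for exponential times an asynchronous iteration is $\Theta(P\log P)$ times faster than a fully synchronous one. They also analyzed variants that wait for $K$ gradients, and proposed AdaSync, which increases $K$ during training. These results compare particular variants of SGD. They leave open whether overlap is valuable in itself, or only relative to a synchronous method that could have been designed better.

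Our goal is to settle this question in the same runtime model, by comparing the best synchronous method with the best method of any kind.

### 1.1 Related Works

**Asynchronous SGD and Staleness:** Asynchronous SGD has better wallclock guarantees than mini-batch SGD that waits for all workers [2, 3]. However, for smooth objectives with bounded gradient variance and fixed worker speeds, Tyurin and Richtárik [4] showed that a round-based method is already optimal. That method, Rennala SGD, is essentially the $K$-batch-sync SGD of [1]. Ringmaster ASGD [5] matches it using stale gradients. Begunov and Tyurin [6] show that simpler synchronous methods are within a logarithm of optimal in many regimes. We know of no earlier result in which all round-based methods are suboptimal.

**Random Runtimes and Cancellation:** Luby, Sinclair and Zuckerman [7] studied optimal restarts of a random computation, and our rate function is built from their ratio $\Pr(X\le t)/t$. MindFlayer SGD [8] applies timeouts to parallel SGD.

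**Variance Reduction:** For $N$ components under the Polyak–Łojasiewicz (PL) condition, PAGE [9] needs $O((N+\kappa\sqrt N)\log(1/\epsilon))$ gradients, which is nearly optimal [10]. The closest wallclock results are Freya PAGE [11] and Rennala MVR [12]. Both are round-based and seek stationary points. Freya PAGE is optimal for fixed speeds when $P\le\sqrt N$. In general, both leave a gap to their lower bounds, which apply to zero-respecting methods.

**Techniques:** Our algorithm uses nested reference points as in SNVRG [13], a gradient table as in SAGA [14], and the descent inequality of [9]. Our hard instances combine probabilistic zero-chains [15], random rotations [16], and geometrically scaled PL chains [17, 10].

### 1.2 Main Contributions

- **The Largest Possible Speedup from Asynchrony.** Over all problems, algorithms and runtime distributions, it is $\Theta(\log P/\log\log P)$ (Theorems 1 and 2).

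- **The Optimal Error-Runtime Trade-off.** For PL finite sums, the optimal asynchronous and synchronous runtimes are given by the $\ell_2$ and $\ell_1$ norms of one explicit sequence (Theorem 4). This determines, for each distribution, whether stale gradients win. Their largest advantage on this class is $\Theta(\sqrt{\log P})$.

- **Limits of Increasing Synchronicity.** Every synchronous method with nondecreasing $K$ can be slower, by a factor of order $P^{1/4}/\log P$, than one whose $K$ oscillates (Theorem 5).

Section 2 gives the model. Section 3 contains the runtime analysis and Section 4 the error analysis. Section 5 combines them, Section 6 treats monotone schedules, and Section 7 concludes. Longer proofs are in the Appendix.

## 2 Problem Formulation

We minimize $F(w)=\frac1N\sum_{n=1}^N f_n(w)$ over $\mathbb R^d$, starting from $w_0=0$. Here $f_n$ is the loss of one sample or one fixed mini-batch, and $F^*=\inf F$. The symbols $C$, $\lesssim$ and $\asymp$ involve only absolute constants, which never depend on the runtime distribution.

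### 2.1 System Model

A *job* is a query $(n,w)$. Any of the $P$ workers can run it, and returns the answer $\nabla f_n(w)$ on completion. Job durations are independent copies of a random variable $X$, independent of the queries.

At any time the PS may start a job on an idle worker or cancel a running job. It starts finitely many jobs in finite time, and it processes simultaneous completions one at a time in a fixed order. At some time $T$ it stops and outputs $\hat w$. As in [1], we do not charge for communication, cancellation, or computation at the PS. The PS knows the law of $X$ and the parameters of the problem class.

### 2.2 Classes of Methods

**Asynchronous methods:** These are all randomized rules for the PS. A rule may use everything observed so far, and is defined for all possible answers.

**Synchronous methods:** Time is divided into rounds, and unfinished jobs are cancelled at the end of each round. The answers received during a round may be used to decide when it ends, but have no other effect until it has ended. Within a round the PS may react to completion times, restart or replicate jobs, and query many different points. This class contains $K$-sync and $K$-batch-sync SGD [1], with any update rule and any adaptive choice of $K$.

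**Monotone methods:** These are synchronous methods for which the number $K_r$ of jobs completed in round $r$ is nondecreasing in $r$, whatever the answers.

### 2.3 Performance Metrics and Goal

**Definition 1 (Accuracy).** A method has accuracy $\epsilon$ on a class of problems if $\mathbb E[F(\hat w)-F^*]\le\epsilon\,(F(0)-F^*)$ for every problem in the class, in every dimension.

**Definition 2 (Optimal runtime).** $T_{\rm async}$, $T_{\rm sync}$ and $T_{\rm mono}$ are the infima, over methods of the respective type with accuracy $\epsilon$, of the worst-case value of $\mathbb E[T]$ on the class.

**Goal:** Determine these runtimes, and the largest possible ratio $T_{\rm sync}/T_{\rm async}$.

## 3 Runtime Analysis: The Largest Possible Speedup

### 3.1 Modeling Assumptions

Let $q(t)=\Pr(X\le t)$, and define
$$R(t)=P\sup_{0<u\le t}\frac{q(u)}u,\qquad \nu(t)=tR(t),\qquad \tau(K)=\inf_{t>0}\Big(t+\frac K{R(t)}\Big).$$
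Thus $R(t)$ is the best rate of completions using time slots of length at most $t$. We assume only that $0<R(\infty)<\infty$. If $R(\infty)=\infty$, restarts make jobs arbitrarily fast and the model is degenerate.

By Lemmas 1 and 3 below, $\tau(K)$ is, up to constants, the least expected time in which a round can collect $K$ gradients. It is concave and nondecreasing, and $\tau(aK)\le a\tau(K)$ for $a\ge1$. Directly from the definition,
$$\nu(t)\ge K\ \Rightarrow\ \tau(K)\le2t,\qquad\qquad t>\tau(K)\ \Rightarrow\ R(t)\ge K/\tau(K).\tag{1}$$

### 3.2 Main Results on Quantifying Speedups

**Theorem 1.** Let $P\ge16$. For every method $\mathcal A$ there is a synchronous method $\mathcal S$ such that, on every problem, the two outputs have the same distribution and
$$\mathbb E[T_{\mathcal S}]\le C\,\frac{\log P}{\log\log P}\;\mathbb E[T_{\mathcal A}].$$

**Proof.** The method $\mathcal S$ runs $\mathcal A$ on a virtual clock. When $\mathcal A$ starts a job, $\mathcal S$ draws a virtual duration $X$ for it and hides it from $\mathcal A$. Put $t_k=2^k$ for $k\in\mathbb Z$, and say that the job has *class* $k$ if $t_k/2<X\le t_k$. Its *fetch time* is the first multiple of $t_k/4$ at which its age is at least $t_k/4$. Its age is then below $t_k/2$, so it has not completed.

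When the clock reaches the fetch time of some running jobs of class $k$, $\mathcal S$ pauses the clock and obtains all their answers in one real round. It passes each answer to $\mathcal A$ at the virtual completion time, unless the job has been cancelled. So $\mathcal A$ sees exactly the process it would see on real workers.

Class $k$ needs at most $4T_{\mathcal A}/t_k$ rounds and at most $Z(t_k)$ answers, where $Z$ is defined in Lemma 2. We run each round by Lemma 1(b), with a parameter $t$ that depends on the class.

Let $k_0$ be the least $k$ with $\nu(t_k)\ge1$. For $u>t_{k_0}$ we have $q(u)/u\le1/t_{k_0}\le R(t_{k_0})$, so $R(\infty)\le P\,R(t_{k_0})$. Fix $\beta\ge2$. The classes $k\ge k_0$ split into at most $1+\log_\beta P$ intervals, on each of which $R(t_k)$ varies by a factor at most $\beta$. For $k$ in an interval with first element $k'$, take $t=t_{k'}$. The expected cost of class $k$ is then at most
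$$8\cdot2^{k'-k}\,\mathbb E[T_{\mathcal A}]+18s\beta\,\frac{\mathbb E[Z(t_k)]}{R(t_k)},\qquad s=\lceil\ln\ln(8P)\rceil .$$
For $k<k_0$, take $t=t_{k_0}$. The cost per answer is at most $20s\,t_{k_0}\le40s/R(t_k)$, because $\nu(t_{k_0-1})<1$.

Summing over $k$ and applying Lemma 2 gives
$$\mathbb E[T_{\mathcal S}]\le\big(16(1+\log_\beta P)+320s\beta\big)\,\mathbb E[T_{\mathcal A}].$$
Choose $\beta=2+\sqrt{\ln P}$. ∎

**Remark 1.** The proof never inspects an answer. It applies to any oracle whose answers are independent given the queries and independent of the durations, including noisy gradients and function values. The simulator queries the same points as $\mathcal A$. What it removes is the overlap between computation and updates.

**Theorem 2.** For every sufficiently large $P$ there are a law of $X$, a class of smooth PL problems, and an accuracy $\epsilon$ for which
$$T_{\rm sync}\gtrsim\frac{\log P}{\log\log P}\;T_{\rm async}.$$

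The problems are sums of separate tasks with different noise levels, and the asynchronous method runs mini-batch SGD on each task at its own pace. The proof is in Appendix C.6.

### 3.3 Runtime Analysis of Jobs and Rounds

**Lemma 1 (Attempts).** Suppose $R(t)>0$.

(a) A group of $p$ workers can make $m$ *attempts* at prescribed queries in time $t+4mP/(pR(t))$, where attempts fail independently with a known probability at most $1/e$. In particular, all $P$ workers can make $m$ attempts in time $5\tau(m)$.

(b) One round can answer all of $m$ prescribed queries in expected time at most $2t+18sm/R(t)$, where $s=\lceil\ln\ln(8P)\rceil$.

By discarding successes at random, we can make the success probability in (a) exactly $1/2$. We call such attempts *fair*.

**Lemma 2 (Time scales compete for workers).** Let $Z(t)$ be the number of jobs whose duration lies in $(t/2,t]$ and that run for at least time $t/4$, whether or not they are cancelled later. For every method and every $t>0$, with $0/0=0$,
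$$\sum_{k\in\mathbb Z}\frac{\mathbb E[Z(2^kt)]}{R(2^kt)}\le8\,\mathbb E[T].$$

Every completed job is counted by exactly one $Z(2^kt)$.

**Lemma 3 (Cost of rounds).** Let $\hat\tau(x)=\min\{x\tau(1),\tau(x)\}$. Every synchronous method satisfies $\mathbb E\sum_r\hat\tau(K_r)\le24\,\mathbb E[T]$.

The function $\hat\tau$ is concave, vanishes at $0$, and equals $\tau$ on $[1,\infty)$. The three lemmas are proved in Appendix A.

## 4 Error Analysis: Using Stale Gradients of Every Age

### 4.1 Assumptions on the Objective Function

The class $\mathcal F$ consists of the problems that satisfy, for all $w,w'$:

1. **Mean-squared smoothness:** $\frac1N\sum_n\|\nabla f_n(w)-\nabla f_n(w')\|^2\le L^2\|w-w'\|^2$.
2. **PL condition:** $\|\nabla F(w)\|^2\ge2\mu(F(w)-F^*)$.

The second is the consequence of strong convexity on which the analysis in [1] rests. Put $\kappa=L/\mu$ and $H=\lfloor\log_4N\rfloor$. From now on we assume, for a large absolute constant $C_0$,
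$$\kappa\ge C_0\sqrt N,\qquad\epsilon\le1/(C_0N).\tag{2}$$
In this regime the term $\kappa\sqrt N$ dominates the serial complexity.

### 4.2 Main Theoretical Results

Write $g_n(j)=\nabla f_n(w_j)$ and $G(j)=\nabla F(w_j)$, with $w_j=w_0$ for $j<0$. At *level* $\ell$, *block* $b$ consists of the iterations $b2^\ell\le j<(b+1)2^\ell$. Its two *anchors* are $(b-2)2^\ell$ and $(b-1)2^\ell$.

For a sequence $y$, let $\Pi_\ell y(j)$ be the value at $j$ of the affine sequence that agrees with $y$ at the anchors of the level-$\ell$ block containing $j$. Put $D_\ell=\Pi_\ell-\Pi_{\ell+1}$. The algorithm estimates each term of
$$\Pi_0G=\Pi_HG+\sum_{\ell<H}D_\ell G .$$

**Algorithm 1.** Compute the table $y_n=\nabla f_n(w_0)$ for all $n$, and put $\hat G(j)=G(0)$ for $j\le0$.

1. *Levels $\ell<H$.* For each block $b$, draw $4^\ell$ independent uniform indices. For each index, make one fair attempt at each of the four anchors used by $D_\ell$ on this block. Let $S_{\ell,b}$ be the multiset of indices whose four attempts all succeed.

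2. *Level $H$.* For each $a=k2^H$ with $k\ge1$, make one fair attempt at every $g_n(a)$, with success indicator $I_n$. Put
$$\hat G(a)=\frac1N\sum_n\big[y_n+2I_n(g_n(a)-y_n)\big],$$
and then set $y_n=g_n(a)$ wherever $I_n=1$.

3. *Update.* Set $w_{j+1}=w_j-\eta v_j$, where
$$v_j=\Pi_H\hat G(j)+\sum_{\ell<H}\frac{16}{4^\ell}\sum_{n\in S_{\ell,\lfloor j/2^\ell\rfloor}}D_\ell g_n(j).$$

Each level $\ell\le H$ makes at most $4\cdot4^\ell$ attempts per block. Its query points are known $2^\ell$ iterations before the answers are needed.

**Theorem 3.** On $\mathcal F$, under (2), Algorithm 1 with a suitable $\eta\asymp1/L$ satisfies, for every multiple $J$ of $2^H$,
$$\mathbb E[F(w_J)-F^*]\le(1-\eta\mu)^J\,(F(w_0)-F^*).$$

Up to a constant in the exponent, this is the rate of exact gradient descent, although every gradient used is stale. Since $D_\ell$ annihilates affine sequences, the variances of all levels sum without a factor $H$. The proof is in Appendix B.

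## 5 The Optimal Error-Runtime Trade-off

Define $\gamma=(\gamma_0,\dots,\gamma_H)$ by $\gamma_\ell=\tau(4^\ell)/2^\ell$.

**Theorem 4.** On $\mathcal F$, under (2), for every $P$ and every law of $X$,
$$T_{\rm async}\asymp\kappa\,\|\gamma\|_2\log\frac1\epsilon,\qquad\qquad T_{\rm sync}\asymp\kappa\,\|\gamma\|_1\log\frac1\epsilon.$$
The synchronous bound is attained with a single query point per round.

The $\ell_2$ norm comes from sharing workers. If an iteration takes time $\Gamma$, level $\ell$ needs a fraction of about $\omega_\ell(\Gamma)=4^\ell/\nu(2^\ell\Gamma)$ of the workers. The next lemma, proved in Appendix A, says when these fractions fit.

**Lemma 4.** If $\Gamma=4\|\gamma\|_2$, then $\sum_{\ell=0}^H\omega_\ell(\Gamma)\le1$. Conversely, if this inequality holds for some $\Gamma$, then $\|\gamma\|_2\le6\Gamma$.

**Proof of the upper bounds in Theorem 4.** By Theorem 3 and (2), $J\lesssim\kappa\log(1/\epsilon)$ iterations suffice. Repeating attempts until the initial table is complete takes expected time $O(\tau(N)\log(2N))$, which is $O(\kappa\gamma_H\log(1/\epsilon))$ by (2). It remains to bound the time per iteration.

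*Synchronous schedule.* Pause the iterations whenever a batch of attempts is due, and use one round per anchor. Level $\ell$ costs at most $20\tau(4^\ell)$ every $2^\ell$ iterations. The average cost per iteration is at most $20\|\gamma\|_1$.

*Asynchronous schedule.* Let $\Gamma=4\|\gamma\|_2$ and $\omega_\ell=\omega_\ell(\Gamma)$. Suppose first that $P\omega_\ell\ge1$ for all $\ell$. Give level $\ell$ its own $\lfloor P\omega_\ell\rfloor\ge P\omega_\ell/2$ workers, as Lemma 4 permits. By Lemma 1(a) with $t=2^\ell\Gamma$, they finish a batch in time $33\cdot2^\ell\Gamma$. So the PS can update every $33\Gamma$ time units.

Otherwise $P\omega_\ell<1$ for some $\ell$, which gives $R(2^\ell\Gamma)>P/\Gamma$. Since $q(u)/u<1/\Gamma$ for $u>\Gamma$, the function $R$ is constant on $[\Gamma,\infty)$. Then $\omega_H\le1$ gives $R(\Gamma)\ge2^H/\Gamma$, and so $\tau(4^k)\le\Gamma+4^k\Gamma/2^H$. Hence $\|\gamma\|_1\le4\Gamma$, and the synchronous schedule already suffices. ∎

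The lower bounds are proved in Appendices C.3 and C.4.

**Corollary 1.** On $\mathcal F$, under (2), $T_{\rm sync}/T_{\rm async}\lesssim\sqrt{\log(2P)}$ for every law of $X$. This order is attained when $X\sim{\rm Gamma}(2,1)$ and $N=P$.

**Proof.** Choose $u$ with $Pq(u)/u\ge R(\infty)/2$. Then $u\le2P/R(\infty)$, so $K/R(\infty)\le\tau(K)\le4K/R(\infty)$ for $K\ge P$. The terms $\gamma_\ell$ with $4^\ell\ge P$ therefore sum to $O(\max_\ell\gamma_\ell)$. Apply Cauchy–Schwarz to the remaining $O(\log(2P))$ terms.

For the gamma law, $q(u)\le u^2/2$ for all $u$, and $q(u)\ge u^2/6$ for $u\le1$. Hence $\tau(K)\asymp\sqrt{K/P}$ for $K\le P$, and every $\gamma_\ell\asymp P^{-1/2}$. ∎

**Table 1.** Runtimes up to constants, in units of $\kappa\log(1/\epsilon)$. The last column is the lower bound of Theorem 5.

| Law of $X$ | $\tau(K)$ | Asynchronous | Synchronous | Monotone |
|---|---|---|---|---|
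| ${\rm Exp}(1)$ | $K/P$ | $\sqrt N/P$ | same | same |
| $x_0+{\rm Exp}(1)$ | $x_0+(1+x_0)K/P$ | $x_0+(1+x_0)\sqrt N/P$ | same | same |
| ${\rm Gamma}(2,1)$, $N=P$ | $\sqrt{K/P}$ | $\sqrt{(\log P)/P}$ | $(\log P)/\sqrt P$ | $P^{-1/4}$ |

*When do stale gradients win?* On $\mathcal F$ they win exactly when many batch sizes contribute comparably to $\gamma$. For exponential and shifted-exponential times, $\gamma$ is comparable to a sum of at most two geometric sequences, so asynchrony gains only a constant factor.

## 6 Limits of Gradually Increasing Synchronicity

The optimal synchronous schedule above returns to small rounds after every large one. A schedule that only increases $K$, which is the design principle of AdaSync [1], cannot do this.

**Theorem 5.** On $\mathcal F$, under (2), $\;T_{\rm mono}\gtrsim\kappa\,\tau(\sqrt N)\log(1/\epsilon)$.

In the gamma example this exceeds $T_{\rm sync}$ by a factor of order $P^{1/4}/\log P$. The hard problem first rewards large rounds and then rewards small ones. The proof is in Appendix C.5.

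## 7 Concluding Remarks

With i.i.d. workers, asynchrony can beat every synchronous method by an unbounded factor. The largest such factor is $\Theta(\log P/\log\log P)$ over all problems, and $\Theta(\sqrt{\log P})$ in the minimax sense on PL finite sums.

The results assume a known runtime distribution and free cancellation and communication. Theorem 4 is restricted to the regime (2), and its constants are not optimized. Our hard instances are nonconvex, so the corresponding ratio for convex finite sums remains open.

## A Runtime Analysis Proofs

**Proof of Lemma 1.** Choose $u\le t$ with $Pq(u)/u\ge R(t)/2$. Note that $u\le2P/R(t)$.

(a) A *slot* runs one job for time $u$, and cancels it if it is unfinished. An attempt consists of $\lceil1/q(u)\rceil\le2/q(u)$ slots, so it fails with probability at most $1/e$. Spreading the slots evenly over the $p$ workers takes time at most $u+2mu/(pq(u))\le u+4mP/(pR(t))$.

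(b) In a first pass, give each query $s$ attempts. In each later pass, give each unanswered query $\lceil e^s\rceil$ attempts. A query is unanswered after pass $i$ with probability at most $e^{-s}(8P)^{1-i}$. So the expected number of attempts is at most $m(s+3)\le4sm$, and the expected number of passes is at most $2+m/P$. By the bound in (a), the expected time is at most $(2+m/P)u+16sm/R(t)\le2t+18sm/R(t)$. ∎

**Proof of Lemma 2.** Number the jobs in order of starting. Let $Y_i$ be the age at which job $i$ would be cancelled, or the method would stop, if its duration $X_i$ were infinite and all other randomness were unchanged. Put $Y_i=0$ if the job never starts. Then $Y_i$ is independent of $X_i$, and the job runs for time $\min(X_i,Y_i)$.

Let $W(t)$ be the total worker time spent on jobs while their age is in $(t/8,t/4]$. Then
$$\mathbb E[W(t)]\ge\frac t8\,(1-q(t/4))\sum_i\Pr(Y_i\ge t/4).$$
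Since $\Pr(t/2<X\le t)\le q(t)(1-q(t/4))$, we get
$$\mathbb E[Z(t)]\le\frac{8q(t)}t\,\mathbb E[W(t)]\le\frac{8R(t)}P\,\mathbb E[W(t)].$$
Finally, $\sum_kW(2^kt)\le PT$. ∎

**Proof of Lemma 3.** Consider a round of duration $T_r$. Let $K_{r,k}$ count its completions at times in $(2^k,2^{k+1}]$, measured from its start. Condition on the history up to time $2^k$, on the event $T_r>2^k$.

A running job started within this round. If its age is $a$, it completes in the window with probability at most $\Pr(X\le2^{k+1}\mid X>a)\le q(2^{k+1})$. Lemma 2, applied to the window, shows that jobs started in it contribute at most $8\nu(2^k)$ in expectation. So the conditional mean of $K_{r,k}$ is at most $5\nu(2^{k+1})$.

We have $\hat\tau(5\nu(t))\le6t$. Subadditivity of $\hat\tau$ and Jensen's inequality give
$$\mathbb E[\hat\tau(K_r)]\le\sum_{k\in\mathbb Z}12\cdot2^k\Pr(T_r>2^k)\le24\,\mathbb E[T_r].$$
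Sum over $r$. ∎

**Proof of Lemma 4.** Put $t_\ell=2^\ell\Gamma$.

Let $\Gamma=4\|\gamma\|_2$. For each $\ell$, let $k(\ell)$ be the largest $k\le H$ with $\tau(4^k)<t_\ell$. It exists because $k=\ell$ qualifies. If $k(\ell)=k<H$, then $\nu(t_\ell)\ge4^k$ by (1), and $t_\ell\le\tau(4^{k+1})$. The $\omega_\ell$ with this value of $k$ therefore sum to at most $\frac{16}3\gamma_{k+1}^2/\Gamma^2$. If $k(\ell)=H$, then $R(t_\ell)\ge4^H/\tau(4^H)$, and these $\omega_\ell$ sum to at most $2\gamma_H/\Gamma$. The total is at most $\frac13+\frac12$.

Conversely, suppose $\sum_\ell\omega_\ell\le1$. For $k\le H$, let $\ell(k)\le k$ be the least $\ell\ge0$ with $\nu(t_\ell)\ge4^k$. By (1), $\gamma_k^2\le4t_{\ell(k)}^2/4^k$. The terms with $\ell(k)=0$ sum to at most $\frac{16}3\Gamma^2$. Those with $\ell(k)=\ell\ge1$ have $4^k>\nu(t_{\ell-1})$, so they sum to at most $\frac{64}3\Gamma^2\omega_{\ell-1}$. Hence $\|\gamma\|_2^2\le27\Gamma^2$. ∎

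## B Error Analysis Proofs

The next lemma is a discrete square-function inequality of classical Littlewood–Paley type.

**Lemma 5.** If $y:\mathbb Z\to\mathbb R^d$ has finitely many nonzero increments, then
$$\sum_{\ell\ge0}\sum_j4^{-\ell}\|D_\ell y(j)\|^2\le C\sum_j\|y(j+1)-y(j)\|^2.$$

**Proof.** With $m=2^\ell$, put
$$\delta_\ell(k)=y((k+1)m)-2y(km)+y((k-1)m),\qquad E_\ell^2=\frac1m\sum_k\|\delta_\ell(k)\|^2.$$
For $j$ in block $b$, $D_\ell y(j)$ is a combination of $y((b-5)m),\dots,y((b-1)m)$ with bounded coefficients, and it vanishes on affine sequences. Subtract from $y$ the affine sequence through the last two of these values. This writes $D_\ell y(j)$ as a combination of $\delta_\ell(b-4),\delta_\ell(b-3),\delta_\ell(b-2)$ with bounded coefficients. So the left side is at most $C\sum_\ell E_\ell^2$.

Define $O_\ell$ like $E_\ell$, using odd $k$ only. For odd $k$, $\delta_\ell(k)/\sqrt{2m}$ is the Haar coefficient of the increments of $y$ on the dyadic interval $[(k-1)m,(k+1)m)$. By Bessel's inequality, $\sum_\ell O_\ell^2\le2\sum_j\|y(j+1)-y(j)\|^2$.

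The identity $2\delta_\ell(2k)=\delta_{\ell+1}(k)-\delta_\ell(2k-1)-\delta_\ell(2k+1)$ gives $E_\ell\le E_{\ell+1}/\sqrt2+2O_\ell$. For fixed $y$ we have $E_\ell^2=O(2^{-\ell})$, so $\|E\|_2$ is finite. Hence $(1-1/\sqrt2)\|E\|_2\le2\|O\|_2$. ∎

**Lemma 6.** Let $M=2^H$, $\Delta_j=w_{j+1}-w_j$, and $\alpha\ge1$ with $\alpha^M\le8/7$. There is an absolute constant $C_*$ such that, for every $\eta$ and every multiple $J$ of $M$,
$$\sum_{j=0}^{J-1}\alpha^j\,\mathbb E\|v_j-G(j)\|^2\le C_*L^2\sum_{j=0}^{J-1}\alpha^j\,\mathbb E\|\Delta_j\|^2.$$

**Proof.** Let $e_\ell(j)$ be the level-$\ell$ term of $v_j$ minus $D_\ell G(j)$. Then
$$v_j-G(j)=(\Pi_0G-G)(j)+\sum_{\ell<H}e_\ell(j)+\Pi_H(\hat G-G)(j).$$
We prove the bound for each of the three terms.

*First term.* Since $F$ is $L$-smooth, its norm is at most $L(\|\Delta_{j-1}\|+\|\Delta_{j-2}\|)$.

*Second term.* Let $j$ lie in block $b$ of level $\ell$. Condition on all indices and success indicators except those of batch $(\ell,b)$. This fixes the iterates up to $w_{b2^\ell}$. It therefore fixes all $D_\ell g_n(j)$, and all $e_{\ell'}(j)$ with $\ell'>\ell$. Each sampled index is retained with probability $1/16$, so $e_\ell(j)$ has conditional mean zero. The errors of different levels are thus orthogonal, and
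$$\mathbb E\Big\|\sum_{\ell<H}e_\ell(j)\Big\|^2\le\frac{16}N\sum_n\sum_{\ell<H}4^{-\ell}\,\mathbb E\|D_\ell g_n(j)\|^2.$$
For $kM\le j<(k+1)M$, all anchors lie in $[(k-2)M,(k+1)M]$. Apply Lemma 5 pathwise to $g_n$, extended by constants outside this interval, and use Assumption 1. The sum of the display over these $j$ is at most $CL^2\sum_{i=(k-2)M}^{(k+1)M-1}\mathbb E\|\Delta_i\|^2$. The weights $\alpha^i$ vary by a bounded factor on the interval, so we may sum over $k$.

*Third term.* Let $z_k=\frac1N\sum_n\mathbb E\|g_n(kM)-y_n\|^2$, using the table just before its $k$-th refresh, and put $z_k=0$ for $k\le0$. The indicators of that refresh are independent of $w_{kM}$ and of this table. Hence $\mathbb E\|\hat G(kM)-G(kM)\|^2=z_k/N$.

Each entry is refreshed with probability $1/2$. The inequality $\|a+b\|^2\le\frac32\|a\|^2+3\|b\|^2$ gives
$$z_{k+1}\le\tfrac34z_k+3L^2M\sum_{i=kM}^{(k+1)M-1}\mathbb E\|\Delta_i\|^2.$$
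As $\frac34\alpha^M\le\frac67$, it follows that $\sum_{k\le J/M}\alpha^{kM}z_k\le CL^2M\sum_{i<J}\alpha^i\,\mathbb E\|\Delta_i\|^2$. Each anchor is used in $2M$ iterations, with coefficients at most $3$ in absolute value. Since $M^2\le N$, the bound follows. ∎

**Proof of Theorem 3.** Take $\eta=1/((1+\sqrt{C_*})L)$ and $\alpha=1/(1-\eta\mu)$. By (2), $\eta\mu2^H\le1/8$, so Lemma 6 applies. Smoothness gives
$$F(w_{j+1})\le F(w_j)-\frac\eta2\|G(j)\|^2+\frac\eta2\|v_j-G(j)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|\Delta_j\|^2.$$
Subtract $F^*$, apply the PL condition, multiply by $\alpha^{j+1}$, take expectations, and sum over $j<J$. Since $\eta C_*L^2+L\le1/\eta$, Lemma 6 shows that the last two terms have a nonpositive total. This leaves $\alpha^J\,\mathbb E[F(w_J)-F^*]\le F(w_0)-F^*$. ∎

## C Lower Bound Proofs

### C.1 A chain with rarely sampled links

Let $B_1\ge\dots\ge B_J$ be powers of $4$, each at most $N$. We build a *chain* with $J$ *main links*, where link $j$ has *type* $B_j$ and appears in about a $1/B_j$ fraction of the components.

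**One link.** Let $\theta(x)=3x^2-2x^3$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. Put $\zeta(v)=\theta((1+v)/2)$ and
$$\psi(u,v)=\tfrac12\big(-v-\tfrac14\big)_+^2-\theta(4u-1)\,\zeta(v).$$
Then $\psi\ge-1$, and $\psi$ is nonincreasing in both arguments. It vanishes when $|u|,|v|\le1/4$. Its gradient is $C_\psi$-Lipschitz for an absolute constant $C_\psi\ge1$. Also $\zeta'(v)=\frac34(1-v^2)_+$ and $1-\zeta(v)\le\frac34(1-v)_+^2$.

**Scales.** Let $L_1\asymp L$ be fixed below, and let $\kappa_1=L_1/(128\mu)$. By (2), we may assume $\kappa_1\ge16\sqrt N$. Define
$$\lambda_j=\frac{L_1}{\sqrt{B_j}},\qquad\delta_j=\frac{128\mu}{\lambda_j}=\frac{\sqrt{B_j}}{\kappa_1},\qquad a_j=\delta_j\prod_{i<j}(1-\delta_i),\qquad h_j=\sqrt{\frac{a_j}{\lambda_j}}.$$
Append finitely many links of type $B_J$, enough that
$$\sum_{j>J}a_j\ge\tfrac12\prod_{j\le J}(1-\delta_j).\tag{3}$$
The sequence $h_j$ is nonincreasing.

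**Components.** Give each link an independent uniform *label* $b_j$ modulo $B_j$. Let $\xi_{n,j}=B_jN/4^H$ if $n\le4^H$ and $n\equiv b_j\pmod{B_j}$, and let $\xi_{n,j}=0$ otherwise. These weights average to $1$ over $n$ and are at most $4B_j$. With $u_j=y_j/h_j$ and $u_0=1$, set
$$\phi_n(y)=\sum_ja_j\big(1+\xi_{n,j}\psi(u_{j-1},u_j)\big),\qquad\Phi=\frac1N\sum_n\phi_n.$$
Then $\Phi\ge0$ and $\Phi(0)\le1$. At $y^*=(h_j)_j$, both $\Phi$ and every $\nabla\phi_n$ vanish.

The term $a_j\psi(u_{j-1},u_j)$ is $C_\psi\lambda_j$-smooth in $y$, and each coordinate lies in at most two links. Hence $(\phi_n)$ is mean-squared smooth with constant $L_0=4C_\psi L_1$, and $\Phi$ is smooth with constant $L_*=L_0/\sqrt{B_J}$.

**The PL inequality for $\Phi$.** Put $p_j=-a_j^{-1}\partial\Phi/\partial u_j$. By monotonicity of $\psi$,
$$p_j\ge\theta(4u_{j-1}-1)\,\zeta'(u_j)+\big(-u_j-\tfrac14\big)_+.$$
Let $k$ be the first index with $u_k<1/2$. For $j<k$ we have $p_j\ge(1-u_j)_+$, so $1+\psi(u_{j-1},u_j)\le p_j^2$. For $j\ge k$ we have $1+\psi(u_{j-1},u_j)\le1+p_j^2$. Moreover $p_k\ge1/4$: use the first term if $u_k\ge-1/2$ and the second otherwise.

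Since $\sum_{j\ge k}a_j\le a_k/\delta_k$ and $\|\nabla\Phi\|^2=\sum_j\lambda_ja_jp_j^2$,
$$\Phi\le\sum_ja_jp_j^2+\frac{16a_kp_k^2}{\delta_k}\le\Big(\frac1{256\mu}+\frac1{8\mu}\Big)\|\nabla\Phi\|^2\le\frac{\|\nabla\Phi\|^2}{4\mu}.\tag{4}$$
If there is no such $k$, the term involving $k$ is absent.

**Embedding.** Let $U$ be a uniformly random matrix with orthonormal columns $U_j\in\mathbb R^d$, one for each link. Fix a radius $\varrho\ge2\|y^*\|$ with $L_*\varrho^2\ge1$ and $L_0\varrho^2\ge|\phi_n(y^*)|$ for all $n$ and all labels. Let $\chi(w)=1-\theta(\|w\|/\varrho-2)$, which is $1$ for $\|w\|\le2\varrho$ and $0$ for $\|w\|\ge3\varrho$.

For $\|w\|\le3\varrho$ and $y=U^\top w$, the root mean squares over $n$ of $\phi_n(y)$ and $\|\nabla\phi_n(y)\|$ are at most $9L_0\varrho^2$ and $4L_0\varrho$. The same bounds hold for $\Phi$ with $L_*$ in place of $L_0$. By the product rule, there is an absolute constant $C_1\ge9$ such that:

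- the functions $\chi(w)\phi_n(U^\top w)$ are mean-squared smooth with constant $C_1L_0$, and their gradients have root mean square at most $C_1L_0\varrho$;
- their average is $C_1L_*$-smooth, has gradient norm at most $C_1L_*\varrho$, and is at most $C_1L_*\varrho^2$.

Choose $L_1$ so that $3C_1L_0=L$. Put $\lambda=2C_1L_*$ and
$$f_n(w)=\chi(w)\,\phi_n(U^\top w)+\frac\lambda2\big(\|w\|-\varrho\big)_+^2.$$

**Lemma 7.** This problem lies in $\mathcal F$, with $F^*=0$ and $F(0)\le1$. If all types equal $B$, then $F$ is $(L/\sqrt B)$-smooth and $\frac1N\sum_n\|\nabla f_n\|^2\le16B\|\nabla F\|^2$.

**Proof.** The last term of $f_n$ is $\lambda$-smooth, which gives both smoothness claims. Also $F\ge0=F(Uy^*)$ and $F(0)=\Phi(0)$. Write $e=(\|w\|-\varrho)_+$, and note that $\lambda\ge8\mu$.

Suppose $\|w\|\le2\varrho$. Each partial derivative of $\Phi$ is nonpositive, and is zero when $y_j\ge y_j^*$. So $\langle\nabla\Phi(y),y\rangle\ge\langle\nabla\Phi(y),y^*\rangle\ge-\varrho\|\nabla\Phi(y)\|/2$. It follows that
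$$\|\nabla F\|^2\ge\|\nabla\Phi\|^2+\lambda^2e^2-\lambda e\|\nabla\Phi\|\ge\tfrac12\big(\|\nabla\Phi\|^2+\lambda^2e^2\big),\tag{5}$$
which is at least $2\mu F$ by (4).

Suppose $\|w\|\ge2\varrho$. Then $e\ge\varrho$, so $\|\nabla F\|\ge\lambda e/2$ and $F\le\lambda e^2$. The PL condition holds here too.

Now let all types equal $B$. The two link contributions to a partial derivative have the same sign, and $0\le\xi_{n,j}\le4B$. Hence $\frac1N\sum_n\|\nabla\phi_n\|^2\le4B\|\nabla\Phi\|^2$. With (5), this proves the last claim for $\|w\|\le2\varrho$. Elsewhere, the root mean square gradient is at most $C_1L_0\varrho+\lambda e\le3\sqrt B\,\|\nabla F\|$. ∎

### C.2 Every method must find the links in order

Let $A$ be the largest multiple of $2^H$ with $A\le\frac{\kappa_1}{16}\ln(1/\epsilon)$. Then $A\asymp\kappa\log(1/\epsilon)$.

A *test problem* is a sum of at most $H+1$ independent chains, each acting on its own copy of $\mathbb R^d$ and each satisfying $\sum_{j\le J}\sqrt{B_j}\le2A$. Such sums preserve both assumptions, so test problems lie in $\mathcal F$.

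Fix the link types of a test problem. Consider a method with accuracy $\epsilon$ and expected runtime at most $\bar T$ on all its realizations, in every dimension. Put $T_0=30\bar T$. We define an *ideal run* of this method, stopped by time $T_0$, as follows.

- In each chain, the *frontier* is the first link that has not been opened. Initially no link is open.
- The *cut* of a job in a chain is the frontier when the job starts. For a synchronous method, it is the frontier when the job's round starts.
- The answer to a job is computed with all $\psi$-terms beyond its cuts deleted.
- Link $j$ is *opened* when a job with cut $j$ and $\xi_{n,j}\ne0$ first completes.

The *probes* of link $j$ are the completed jobs with cut $j$, up to and including the one that opens it. A link is *full* if it is opened and has more than $B_j/2$ probes. Let $\mathcal G$ be the event that all main links are opened.

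**Lemma 8.** If $d$ is large enough, then in the ideal run every main link satisfies
$$\Pr(\mathcal G\text{ holds and the link is full})\ge2/5.$$

**Proof.** We first compare the ideal run with the real one. Fix a link $i$. Let $V_i$ consist of the query points of jobs that are completed or running when $i$ is opened. If $i$ is never opened, use the end of the run and include the output. For a synchronous method, also include the jobs that would complete if the round in which $i$ is opened were continued until $T_0$.

No answer before the opening involves $U_i$. So, given the other columns, $V_i$ is independent of $U_i$. Lemma 2 gives $\mathbb E|V_i|\le8R(\infty)T_0+P+1$, uniformly in $d$. Given the other columns, $U_i$ is uniform on a sphere whose dimension tends to infinity with $d$. Chebyshev's inequality and a union bound show that, for large $d$, the following holds with probability at least $29/30$: for every link $i$ and every point of $V_i$ whose component $w$ in that chain has norm at most $3\varrho$, we have $|\langle w,U_i\rangle|<h_i/4$.

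On this event every deleted term vanishes near the corresponding query. The real and ideal runs then coincide up to time $T_0$.

Suppose also that the real run stops by $T_0$ and that the last main link of some chain is unopened. If the output has norm above $2\varrho$ in that chain, then $F(\hat w)\ge\lambda\varrho^2/2\ge1$. Otherwise $|u_j|<1/4$ for all $j\ge J$, and (3) gives
$$F(\hat w)\ge\tfrac12e^{-4A/\kappa_1}\ge\tfrac12\epsilon^{1/4}.$$
But $\mathbb E[F(\hat w)]\le\epsilon(H+1)\le\sqrt{\epsilon/C_0}$. So $F(\hat w)\ge\epsilon^{1/4}/2$ has probability at most $1/30$ when $C_0$ is large. The real run exceeds $T_0$ with probability at most $1/30$. Thus $\Pr(\mathcal G)\ge9/10$.

Finally, fix a link $j$ and all randomness except $b_j$. Until $j$ is opened, the ideal run agrees with the run in which $\xi_{n,j}=0$ for every $n$. In that run, the first $\lfloor B_j/2\rfloor$ probes cover at most half of the residues. So one of them opens the link with probability at most $1/2$. Subtracting this from $9/10$ proves the lemma. ∎

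### C.3 Asynchronous lower bound in Theorem 4

For each $\ell=0,\dots,H$, take a chain with $A/2^\ell$ main links of type $4^\ell$. Call it chain $\ell$. Let $Q(t)$ count the completed jobs of duration at most $t$ in the ideal run.

The probes of a link start and finish between the opening of the previous link (or time $0$) and its own opening. In one chain, at most $T_0/t$ of these intervals are longer than $t$. Every other full link accounts for at least $4^\ell/2$ jobs in $Q(t)$, and no job is a probe of two links of the same chain. By Lemma 8,
$$\frac{2A}{5\cdot2^\ell}\le\frac{T_0}t+\frac{2\,\mathbb E[Q(t)]}{4^\ell}.$$
Put $\Gamma=5T_0/A$ and $t_k=2^k\Gamma$ for $k\in\mathbb Z$. Taking $t=t_\ell$ gives
$$S_\ell:=\sum_{k\le\ell}\mathbb E[Z(t_k)]\ge\mathbb E[Q(t_\ell)]\ge2^\ell A/10.$$
In particular $R(t_0)>0$. Let $x_\ell=1/R(t_\ell)$ for $0\le\ell\le H$, and $x_{H+1}=0$. This sequence is nonincreasing. Lemma 2 and summation by parts give
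$$8T_0\ge\sum_{\ell=0}^HS_\ell(x_\ell-x_{\ell+1})\ge\frac A{20}\sum_{\ell=0}^H2^\ell x_\ell.$$
Equivalently, $\sum_\ell\omega_\ell(\Gamma)\le32$. Since $\nu(32t)\ge32\nu(t)$, we get $\sum_\ell\omega_\ell(32\Gamma)\le1$. Lemma 4 yields $\|\gamma\|_2\le192\Gamma$, so $\bar T\gtrsim A\|\gamma\|_2$. ∎

### C.4 Synchronous lower bound in Theorem 4

We prove a slightly more general bound. Use the chains $\ell\in\mathcal L$ from C.3, for any nonempty $\mathcal L\subseteq\{0,\dots,H\}$. We claim that every synchronous method has
$$\bar T\gtrsim A\sum_{\ell\in\mathcal L}\gamma_\ell.\tag{6}$$

Interpolate $\hat\tau$ linearly between the nodes $0$ and $4^\ell$, $\ell\in\mathcal L$, and extend by a constant after the last node. The result is concave, nondecreasing, and at most $\hat\tau$. It therefore has the form $\sum_{\ell\in\mathcal L}c_\ell\min(1,x/4^\ell)$ with $c_\ell\ge0$. Evaluating at the nodes gives, for $k\in\mathcal L$,
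$$\gamma_k=\sum_{\ell\in\mathcal L}c_\ell2^{-\ell}2^{-|k-\ell|},\qquad\text{and hence}\qquad\sum_{k\in\mathcal L}\gamma_k\le3\sum_{\ell\in\mathcal L}c_\ell2^{-\ell}.$$

Probes of different links of one chain lie in different rounds. So each full link of chain $\ell$ contributes at least $1/2$ to $\sum_r\min(1,K_r/4^\ell)$. By Lemmas 3 and 8,
$$24T_0\ge\mathbb E\sum_r\hat\tau(K_r)\ge\sum_{\ell\in\mathcal L}\frac{c_\ell A}{5\cdot2^\ell}\ge\frac A{15}\sum_{\ell\in\mathcal L}\gamma_\ell.$$
This proves (6). Taking $\mathcal L=\{0,\dots,H\}$ completes the proof of Theorem 4. ∎

### C.5 Proof of Theorem 5

Use one chain, with $A/2^H$ main links of type $4^H$ followed by $A$ main links of type $1$. Let $Y\le A/2^H$ count the full links in the first part. On $\mathcal G$, let $r_0$ be the round that opens the last link of this part. At least $A$ further rounds follow, and only the final round can be cut short at $T_0$.

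If $K_{r_0}>2^H$, monotonicity gives $\sum_r\hat\tau(K_r)\ge A\,\tau(2^H)$.

Otherwise $K_r\le2^H$ for all $r\le r_0$, so concavity gives $\hat\tau(K_r)\ge K_r\tau(2^H)/2^H$ for these rounds. Together they contain at least $4^HY/2$ probes.

In both cases $\sum_r\hat\tau(K_r)\ge2^HY\tau(2^H)/2$ on $\mathcal G$. Lemmas 3 and 8 give $24T_0\ge A\,\tau(2^H)/5$. Finally, $\tau(\sqrt N)\le2\tau(2^H)$. ∎

### C.6 Proof of Theorem 2

Let $b$ be a power of $2$ in $[\ln P,2\ln P)$, and let $\Lambda=\lfloor(\log_bP-1)/2\rfloor$. For large $P$ we have $\Lambda\asymp\log P/\log\log P$ and $\Lambda\le b$. Let $X$ take values in $\{b,b^2,\dots,b^\Lambda,P\}$, with
$$q(b^i)=b^{2i+1}/P,\qquad i=1,\dots,\Lambda.$$
Then $R(b^i)=b^{i+1}$, and $R(t)\le b^i$ for $t<b^i$. Hence $\tau(b^{2i})\ge b^i$.

Put $N=b^{2\Lambda}$, and choose $\kappa$ and $\epsilon$ satisfying (2). The class consists of sums of $\Lambda$ tasks on known, separate blocks of variables. Task $i$ is any member of $\mathcal F$ whose objective is $(L/b^i)$-smooth and which satisfies $\frac1N\sum_n\|\nabla f_n\|^2\le16b^{2i}\|\nabla F\|^2$. The last condition is the relative-noise assumption of [1] with no additive term.

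*Synchronous methods.* By Lemma 7, the class contains the test problems made of the chains from C.3 of types $b^2,b^4,\dots,b^{2\Lambda}$. Each corresponding $\gamma_\ell$ is at least $1$. So (6) gives $T_{\rm sync}\gtrsim\Lambda\,\kappa\log(1/\epsilon)$.

*An asynchronous method.* Assign $\lfloor P/\Lambda\rfloor\ge P/(2b)$ workers to each task. One step of task $i$ makes $b^{2i}$ fair attempts with independent uniform indices. By Lemma 1(a), this takes time at most $9b^i$.

Let $v$ be $2/b^{2i}$ times the sum of the returned gradients for that task. It is unbiased, and $\mathbb E\|v\|^2\le33\|\nabla F\|^2$. A step of size $b^i/(33L)$ therefore multiplies the task's expected error by at most $1-b^i/(33\kappa)$.

All tasks run concurrently, and each reaches accuracy $\epsilon$ within time $O(\kappa\log(1/\epsilon))$. Hence $T_{\rm sync}\gtrsim\Lambda\,T_{\rm async}$. ∎
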